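\documentclass[a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[hidelinks, bookmarks=false]{hyperref}
\usepackage[top=3cm,bottom=3cm,right=3.2cm,left=3.2cm]{geometry}

\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{theorem}[lemma]{\bf Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Xb}{\mathbb{X}}
\newcommand{\Proof}{\noindent{\it Proof:} }
\newcommand{\finproof}{\hfill$\Box$\par\bigskip}

\title{An elementary proof of the optimal bounds for \\ Square-Root Lasso and Square-Root Slope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Derumigny \cite{D} showed that the Square-Root Lasso and the Square-Root Slope attain the minimax rate of sparse linear regression with unknown variance, with tuning parameters that do not depend on the confidence level. We give one short, self-contained proof of both results. The original argument rests on a noise inequality of Bellec, Lecu\'e and Tsybakov \cite{BLT}, which is derived from bounds on Gaussian order statistics and from the Gaussian concentration theorem. We use neither. Instead, we project columns of the design out of the noise, one at a time and at random, and apply Markov's inequality. The deterministic step only compares the values of the criterion at the estimator and at the true parameter. The proof also removes the restriction on the confidence level and, for the Square-Root Slope, weakens the condition on the design.
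\end{abstract}

\medskip
\noindent
{\bf MSC:} Primary 62J07; secondary 62C20, 62G05.

\section{Introduction}

In \cite{D}, Derumigny proved that two convex estimators which do not use the noise variance reach the prediction rate $(s/n)\log(2p/s)$ in a linear model with $n$ observations, $p$ covariates and $s$ non-zero coefficients. The first is the Square-Root Lasso of Belloni, Chernozhukov and Wang \cite{BCW}, which is equivalent to the Scaled Lasso of Sun and Zhang \cite{SZ}. The second is the Square-Root Slope of Stucky and van de Geer \cite{SvdG}, built on the penalty of Bogdan et al.\ \cite{Bogdan}; it does not use $s$ either. These results, Theorems 3.1 and 6.1 of \cite{D}, also bound the estimation error, and they hold for one and the same estimator over a range of confidence levels.

\medskip

The proof in \cite{D} has two components.
\begin{enumerate}[(i)]
\item The noise is controlled by Theorem 4.1 of Bellec, Lecu\'e and Tsybakov \cite{BLT}. To obtain that theorem, one bounds all the order statistics of a correlated Gaussian vector on an event of probability $1/2$. One then reaches high probability through the concentration of Lipschitz functions of a Gaussian vector around their median; see also \cite[Proposition 3.1]{BLT2}.
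\item A cone inequality is combined with the subdifferential optimality condition. The error bounds are derived four times, since each of the two estimators is studied in two regimes.
\end{enumerate}

Several later texts treat related questions. For the Slope with known variance, Rigollet and H\"utter \cite{RH} give a simplified proof that avoids concentration, but $\log(1/\delta_0)$, where $\delta_0$ is the failure probability, then multiplies the rate instead of being added to it (see their Remark 2.23). Bellec \cite{B} studies the ordinary Lasso with tuning parameters near the critical threshold. Minsker, Ndaoud and Wang \cite{MNW} extend the Square-Root Slope to outliers and heavy tails, for random sub-Gaussian designs and sufficiently large tuning constants.

\medskip

We replace (i) by a direct construction, given in Lemma \ref{lem:noise}. Suppose that the $j$-th largest squared correlation between the standardized noise and the columns exceeds $8\log(2p/j)$. Then at least $j$ columns exceed this level. We choose one of them at random, project it out of the noise, and repeat. The squared length removed at each step pays for the probability of the choice that was made. Hence the total length removed is controlled by one explicit random variable, whose mean is less than $4$.

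We replace (ii) by a single computation, given in Lemma \ref{lem:main}, which covers both estimators and involves no subdifferential. The only probabilistic facts used in the paper are Markov's inequality and the moment generating function of the chi-square distribution.

\medskip

Some ingredients are borrowed. The statement of Lemma \ref{lem:noise} is a variant of \cite[Theorem 4.1]{BLT}, in an additive form that is also used in \cite{MNW}; it is the proof that is different. Our procedure is a version of orthogonal matching pursuit \cite{PRK}, which Elad and Yavneh \cite{EY} randomized in another way for the purpose of denoising. Dalalyan, Hebiri and Lederer \cite{DHL} split the noise by projecting it on a fixed set of columns. Weighted sums over all sets of columns are classical in model selection, see Birg\'e and Massart \cite{BM}. Lemma \ref{lem:penalty} is essentially \cite[Lemma A.1]{BLT}, and the two-sided bound (\ref{eq:basic}) on the residual is the usual starting point for square-root estimators \cite{BCW,D}. To our knowledge, the argument for Lemma \ref{lem:noise} is new.

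\medskip

Section \ref{sec:framework} fixes the model and the notation. Sections \ref{sec:lasso} and \ref{sec:slope} state the theorems for the Square-Root Lasso and the Square-Root Slope and compare them with those of \cite{D}. Section \ref{sec:proofs} contains the complete proofs.

\section{The framework}
\label{sec:framework}

We write $|\cdot|_q$ for the $l_q$ norm, $|\cdot|_0$ for the size of the support, $\langle\cdot,\cdot\rangle$ for the Euclidean inner product and $e_1,\dots,e_p$ for the canonical basis of $\Rb^p$. For $v\in\Rb^n$, let $\|v\|_n := |v|_2/\sqrt n$. For $u\in\Rb^p$, let $|u|_{(1)}\geq\dots\geq|u|_{(p)}$ be the ordered absolute values of its coordinates.

\medskip

We observe
\[
Y=\Xb\beta^*+\varepsilon, \qquad \varepsilon\sim\mathcal N(0,\sigma^2 I_{n\times n}),
\]
where $\Xb\in\Rb^{n\times p}$ is deterministic, and $\beta^*\in\Rb^p$ and $\sigma>0$ are unknown. Given weights $\lambda_1\geq\dots\geq\lambda_p>0$ and a sparsity level $s\in\{1,\dots,p\}$, set
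\[
|u|_*:=\sum_{j=1}^p\lambda_j|u|_{(j)}, \qquad \Lambda:=\Big(\sum_{j=1}^s\lambda_j^2\Big)^{1/2}.
\]
The Square-Root Lasso with parameter $\lambda>0$ and the Square-Root Slope are any solutions of
\begin{align}
\hat\beta^{SQL}&\in\arg\min_{\beta\in\Rb^p}\big(\|Y-\Xb\beta\|_n+\lambda|\beta|_1\big), \label{def:sql}\\
\hat\beta^{SQS}&\in\arg\min_{\beta\in\Rb^p}\big(\|Y-\Xb\beta\|_n+|\beta|_*\big). \label{def:sqs}
\end{align}
Thus (\ref{def:sql}) is the case of (\ref{def:sqs}) in which all the weights equal $\lambda$.

\section{Optimal rates for the Square-Root Lasso}
\label{sec:lasso}

The assumption on the design is the \emph{Strong Restricted Eigenvalue} condition of \cite{BLT}.

\medskip
\noindent
$SRE(s,c_0)$ \textbf{condition:} \emph{We have $\|\Xb e_j\|_n\leq1$ for all $j$, and}
\[
\kappa:=\min\big\{\|\Xb u\|_n \,:\, |u|_2=1,\ |u|_1\leq(1+c_0)\sqrt s\,\big\}>0.
\]

\begin{theorem}
\label{th:lasso}
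Let $\Xb$ satisfy $SRE(s,5/3)$ for some $s\in\{1,\dots,p\}$. Take $\lambda=\gamma\sqrt{\log(2p/s)/n}$, where
\begin{equation}
\gamma\geq16+4\sqrt2 \quad\text{and}\quad \frac sn\log\Big(\frac{2p}s\Big)\leq\frac{9\kappa^2}{256\gamma^2}.
\label{cond:lasso}
\end{equation}
If $|\beta^*|_0\leq s$ and $\delta_0\in(0,1)$, then with probability at least $1-\delta_0-2e^{-n/11}$, for all $q\in[1,2]$,
\begin{align}
\|\Xb(\hat\beta^{SQL}-\beta^*)\|_n
&\leq C_1\sigma\max\left(\frac1\kappa\sqrt{\frac sn\log\Big(\frac{2p}s\Big)}\,,\ \sqrt{\frac{\log(1/\delta_0)}n}\right), \label{eq:lasso_pred}\\
|\hat\beta^{SQL}-\beta^*|_q
&\leq C_2\sigma\max\left(\frac{s^{1/q}}{\kappa^2}\sqrt{\frac1n\log\Big(\frac{2p}s\Big)}\,,\ \frac{s^{1/q-1}\log(1/\delta_0)}{\sqrt{n\log(2p/s)}}\right), \label{eq:lasso_q}
\end{align}
with $C_1=80\gamma$ and $C_2=2200\gamma$.
\end{theorem}

The cone, the tuning parameter and condition (\ref{cond:lasso}) are exactly those of \cite[Theorem 3.1]{D}. The conclusion is slightly stronger in three ways. The restriction $\delta_0\geq\exp(-n/4\gamma^2)$ is dropped, the term $2e^{-n/11}$ replaces the larger $(1+e^2)e^{-n/24}$, and (\ref{eq:lasso_pred}) has $1/\kappa$ in place of $1/\kappa^2$. (Taking $u=e_1$ shows that $\kappa\leq1$.) As in \cite{D}, the constants depend on $\gamma$ only. We have not optimized them, and they are larger than the values computed there. The choice $\delta_0=(s/2p)^s$ reduces each maximum to its first term, which is the minimax rate \cite[Section 7]{BLT}.

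\medskip

One point of the original statement needs a correction. The prediction bound of \cite{D} is printed with $\log(p/s)$, whereas its proof gives $\log(2p/s)$, as here. For $s\leq p/2$ we have $\log(2p/s)\leq2\log(p/s)$, so (\ref{eq:lasso_pred}) gives the printed form. That form cannot hold for all $s\leq p$. Indeed, take $s=p$, $\Xb^T\Xb=nI_{p\times p}$, $\delta_0=1/4$ and $n$ large. It would then locate an arbitrary mean of a $p$-dimensional normal vector with identity covariance, with probability at least $1/2$, within a Euclidean distance independent of $p$. This is impossible for large $p$.

\section{Optimal rates for the Square-Root Slope}
\label{sec:slope}

Here the assumption is the \emph{Weighted Restricted Eigenvalue} condition, also from \cite{BLT}.

\medskip
\noindent
$WRE(s,c_0)$ \textbf{condition:} \emph{We have $\|\Xb e_j\|_n\leq1$ for all $j$, and}
\[
\kappa':=\min\big\{\|\Xb u\|_n \,:\, |u|_2=1,\ |u|_*\leq(1+c_0)\Lambda\big\}>0.
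\]
Again $\kappa'\leq1$. For equal weights, this condition is $SRE(s,c_0)$ and $\kappa'=\kappa$.

\begin{theorem}
\label{th:slope}
Take $\lambda_j=\gamma'\sqrt{\log(2p/j)/n}$ for $j=1,\dots,p$. Let $\Xb$ satisfy $WRE(s,c_0)$ for some $s\in\{1,\dots,p\}$ and $c_0\geq5/3$, and suppose that
\begin{equation}
\gamma'\geq16+4\sqrt2 \quad\text{and}\quad \frac sn\log\Big(\frac{2ep}s\Big)\leq\frac{\kappa'^2}{256\gamma'^2}.
\label{cond:slope}
\end{equation}
If $|\beta^*|_0\leq s$ and $\delta_0\in(0,1)$, then with probability at least $1-\delta_0-2e^{-n/11}$,
\begin{align}
\|\Xb(\hat\beta^{SQS}-\beta^*)\|_n
&\leq C_1'\sigma\max\left(\frac1{\kappa'}\sqrt{\frac sn\log\Big(\frac{2p}s\Big)}\,,\ \sqrt{\frac{\log(1/\delta_0)}n}\right), \label{eq:slope_pred}\\
|\hat\beta^{SQS}-\beta^*|_*
&\leq C_2'\sigma\max\left(\frac1{\kappa'^2}\,\frac sn\log\Big(\frac{2p}s\Big)\,,\ \frac{\log(1/\delta_0)}n\right), \label{eq:slope_star}\\
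|\hat\beta^{SQS}-\beta^*|_2
&\leq C_3'\sigma\max\left(\frac1{\kappa'^2}\sqrt{\frac sn\log\Big(\frac{2p}s\Big)}\,,\ \frac{\log(1/\delta_0)}{\sqrt{sn\log(2p/s)}}\right), \label{eq:slope_2}
\end{align}
with $C_1'=80\gamma'$, $C_2'=2200\gamma'^2$ and $C_3'=800\gamma'$.
\end{theorem}

Theorem 6.1 of \cite{D} corresponds to $c_0=20$ and $\delta_0\geq\exp(-n/4\gamma'^2)$. The comments of Section \ref{sec:lasso} on the probability, the constants and $\log(p/s)$ apply here too. The choice $c_0=5/3$ gives a smaller cone, and therefore a weaker requirement on the design.

\section{Proofs}
\label{sec:proofs}

\subsection{Preliminary lemmas}

Recall that a chi-square variable with $d$ degrees of freedom satisfies $\EE\, e^{t\chi^2_d}=(1-2t)^{-d/2}$ for $t<1/2$. Also, since $s!\geq(s/e)^s$ and $\log(2p/s)\geq\log 2>2/3$,
\begin{equation}
\sum_{j=1}^s\log(2p/j)\leq s\log(2ep/s)\leq\tfrac52\,s\log(2p/s).
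\label{eq:sumlog}
\end{equation}

\begin{lemma}
\label{lem:noise}
Let $\|\Xb e_j\|_n\leq1$ for all $j$, and let $\delta_0\in(0,1)$. With probability at least $1-\delta_0$, for all $u\in\Rb^p$,
\[
\frac{\langle\varepsilon,\Xb u\rangle}{n\sigma}
\leq\sum_{j=1}^p\sqrt{\frac{8\log(2p/j)}n}\;|u|_{(j)}+\sqrt{\frac{8\log(4/\delta_0)}n}\;\|\Xb u\|_n .
\]
\end{lemma}

\Proof
Put $z:=\varepsilon/\sigma$ and $x_i:=\Xb e_i/\sqrt n$, so that $|x_i|_2\leq1$. For a list of indices $I=(i_1,\dots,i_k)$, let $P_I$ be the orthogonal projector on the span of $x_{i_1},\dots,x_{i_k}$, with $P_I=0$ for the empty list. Define
\[
W:=\sum_{k\geq0}\ \sum_{I\in\{1,\dots,p\}^k}(2p)^{-k}\exp\big(|P_Iz|_2^2/4\big).
\]
Each $|P_Iz|_2^2$ is chi-square with at most $k$ degrees of freedom, so $\EE\, W\leq\sum_{k\geq0}2^{-k}2^{k/2}<4$. By Markov's inequality, $W\leq4/\delta_0$ with probability at least $1-\delta_0$. From now on, $z$ is a fixed vector with this property.

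\medskip

We grow a random list $I$, starting from the empty one, by repeating the following step. Let $g_i:=\langle x_i,z-P_Iz\rangle$ for $i=1,\dots,p$. Stop if
\begin{equation}
|g|_{(j)}^2\leq8\log(2p/j)\quad\text{for all } j=1,\dots,p.
\label{eq:stop}
\end{equation}
Otherwise, let $j$ be the first rank at which (\ref{eq:stop}) fails. At least $j$ indices $i$ satisfy $g_i^2>8\log(2p/j)$. Draw one of them uniformly and append it to $I$. An index already in $I$ has $g_i=0$ and is not drawn again, so the procedure stops after at most $p$ steps.

\medskip

Consider a step that appends $i$ and turns $I$ into $I'$. Since $x_i$ is in the range of $P_{I'}$, we have $g_i=\langle x_i,P_{I'}z-P_Iz\rangle$, and so
\[
|P_{I'}z|_2^2-|P_Iz|_2^2=|P_{I'}z-P_Iz|_2^2\geq g_i^2>8\log(2p/j).
\]
The probability of this step, given $I$, is therefore at most
\[
\frac1j\leq\frac1{2p}\exp\left(\frac{|P_{I'}z|_2^2-|P_Iz|_2^2}8\right).
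\]
Let $\pi(I)$ be the probability that the final list is $I$. If $I$ has length $k$, multiplying over its $k$ steps gives $\pi(I)\leq(2p)^{-k}\exp(|P_Iz|_2^2/8)$. Hence
\[
\sum_I\pi(I)\exp\big(|P_Iz|_2^2/8\big)\leq W\leq4/\delta_0 .
\]
As $\sum_I\pi(I)=1$, some list $I$ with $\pi(I)>0$ has $|P_Iz|_2^2\leq8\log(4/\delta_0)$. Being a final list, it also satisfies (\ref{eq:stop}). For this list and any $u$, the rearrangement and Cauchy--Schwarz inequalities give
\[
\frac{\langle z,\Xb u\rangle}{\sqrt n}
=\langle g,u\rangle+\frac{\langle P_Iz,\Xb u\rangle}{\sqrt n}
\leq\sum_{j=1}^p|g|_{(j)}|u|_{(j)}+|P_Iz|_2\,\|\Xb u\|_n .
\]
Dividing by $\sqrt n$ proves the lemma.
\finproof

The next two lemmas are standard; we include their proofs for completeness.

\begin{lemma}
\label{lem:chi}
With probability at least $1-2e^{-n/11}$, we have $\sigma/\sqrt2\leq\|\varepsilon\|_n\leq2\sigma$.
\end{lemma}

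\Proof
Markov's inequality for $e^{t\chi_n^2}$, with $t=-1/2$ and $t=1/4$, gives $\PP(\chi_n^2<n/2)\leq e^{n/4}2^{-n/2}$ and $\PP(\chi^2_n>4n)\leq e^{-n}2^{n/2}$. Both are at most $e^{-n/11}$.
\finproof

\begin{lemma}
\label{lem:penalty}
If $|\beta^*|_0\leq s$, then $|\beta^*|_*-|\beta^*+u|_*\leq\Lambda|u|_2-\sum_{j>s}\lambda_j|u|_{(j)}$ for all $u\in\Rb^p$.
\end{lemma}

\Proof
Relabel the coordinates so that $|\beta^*_1|\geq\dots\geq|\beta_s^*|$, $\beta^*_j=0$ for $j>s$, and $|u_{s+1}|\geq\dots\geq|u_p|$. By the rearrangement inequality,
\[
|\beta^*+u|_*\geq\sum_{j=1}^p\lambda_j|\beta_j^*+u_j|\geq|\beta^*|_*-\sum_{j\leq s}\lambda_j|u_j|+\sum_{j>s}\lambda_j|u_j|.
\]
The sum over $j\leq s$ is at most $\Lambda|u|_2$. For $j>s$, at most $j-1$ coordinates of $u$ exceed $|u_j|$ in absolute value, so $|u_j|\geq|u|_{(j)}$.
\finproof

The last lemma treats both estimators at once.

\begin{lemma}
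\label{lem:main}
Suppose that $\lambda_j^2\geq450\log(2p/j)/n$ for $s\leq j\leq p$, that $WRE(s,c_0)$ holds with $c_0\geq5/3$, and that $\rho:=\Lambda/\kappa'\leq3/16$. Let $|\beta^*|_0\leq s$, $\delta_0\in(0,1)$ and
\[
R:=\max\Big(\rho\,,\ 120\sqrt{\log(4/\delta_0)/n}\Big).
\]
With probability at least $1-\delta_0-2e^{-n/11}$, for every solution $\hat\beta$ of (\ref{def:sqs}), the error $u:=\hat\beta-\beta^*$ satisfies
\[
\|\Xb u\|_n\leq8\sigma R,\qquad\Lambda|u|_2\leq8\sigma R^2,\qquad|u|_*\leq22\sigma R^2 .
\]
\end{lemma}

\Proof
We work on the intersection of the events of Lemmas \ref{lem:noise} and \ref{lem:chi}, and write
\[
D:=\|\Xb u\|_n,\qquad A:=\Lambda|u|_2,\qquad T:=\sum_{j>s}\lambda_j|u|_{(j)},\qquad w:=\frac{\langle\varepsilon,\Xb u\rangle}{n\|\varepsilon\|_n}.
\]
By the Cauchy--Schwarz inequality, $|u|_*\leq A+T$.

Since $\sigma/\|\varepsilon\|_n\leq\sqrt2$, Lemma \ref{lem:noise} gives $w\leq\sum_j\mu_j|u|_{(j)}+RD/30$, where $\mu_j:=4\sqrt{\log(2p/j)/n}$. The assumption on the weights gives $\mu_j\leq\lambda_j/5$ for $j>s$. Together with (\ref{eq:sumlog}), it also gives $\sum_{j\leq s}\mu_j^2\leq\frac{40}{450}s\lambda_s^2\leq(3\Lambda/10)^2$. Therefore
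\begin{equation}
w\leq\tfrac3{10}A+\tfrac15T+\tfrac1{30}RD.
\label{eq:w}
\end{equation}
Next, we have
\begin{equation}
\|\varepsilon\|_n-w\ \leq\ \|\varepsilon-\Xb u\|_n\ \leq\ \|\varepsilon\|_n+A-T.
\label{eq:basic}
\end{equation}
The left inequality is the Cauchy--Schwarz inequality for $\langle\varepsilon,\varepsilon-\Xb u\rangle$. The right one follows from Lemma \ref{lem:penalty}, because the criterion in (\ref{def:sqs}) is no larger at $\hat\beta$ than at $\beta^*$. In particular $T\leq A+w$, and (\ref{eq:w}) turns this into
\begin{equation}
24\,T\leq39A+RD.
\label{eq:T}
\end{equation}

If $T\leq\frac53A$, then $|u|_*\leq\frac83\Lambda|u|_2$, and the $WRE$ condition gives $A\leq\rho D$. If $T>\frac53A$, then $A-T\leq0$, and (\ref{eq:T}) gives $40A\leq39A+RD$. Either way,
\[
A\leq RD\qquad\text{and}\qquad A-T\leq\rho D.
\]
The first inequality, inserted in (\ref{eq:T}) and (\ref{eq:w}), yields $T\leq\frac53RD$ and $w\leq\frac23RD$. The second, inserted in (\ref{eq:basic}), yields $\|\varepsilon-\Xb u\|_n\leq\|\varepsilon\|_n+\rho D$. Squaring this and cancelling $\|\varepsilon\|_n^2$, we obtain
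\[
(1-\rho^2)D^2\leq2\|\varepsilon\|_n(w+\rho D)\leq\tfrac{20}3\,\sigma RD.
\]
As $1-\rho^2\geq5/6$, it follows that $D\leq8\sigma R$. Finally, $A\leq RD\leq8\sigma R^2$ and $|u|_*\leq A+T\leq\frac83RD\leq22\sigma R^2$.
\finproof

\subsection{Proof of Theorem \ref{th:lasso}}

Set $r:=\sqrt{(s/n)\log(2p/s)}$ and $M:=\max\big(r/\kappa,\sqrt{\log(1/\delta_0)/n}\big)$. Take $\lambda_1=\dots=\lambda_p=\lambda$, so that $|\cdot|_*=\lambda|\cdot|_1$, $\kappa'=\kappa$ and $\Lambda=\lambda\sqrt s=\gamma r$. By (\ref{cond:lasso}), we have $\gamma^2>450$ and $\rho=\gamma r/\kappa\leq3/16$, so Lemma \ref{lem:main} applies. Since $\kappa\leq1$,
\begin{equation}
\log(4/\delta_0)\leq2s\log(2p/s)+\log(1/\delta_0)\leq3nM^2 .
\label{eq:M}
\end{equation}
As $120\sqrt3\leq10\gamma$, we get $R\leq10\gamma M$. Hence $u:=\hat\beta^{SQL}-\beta^*$ satisfies
\[
\|\Xb u\|_n\leq80\gamma\sigma M,\qquad
|u|_2\leq800\gamma\sigma M^2/r,\qquad
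|u|_1\leq2200\gamma\sigma\sqrt s\,M^2/r .
\]
The first bound is (\ref{eq:lasso_pred}). By H\"older's inequality, the other two give
\[
|u|_q\leq|u|_1^{2/q-1}|u|_2^{2-2/q}\leq2200\gamma\sigma s^{1/q-1/2}M^2/r,
\]
which is (\ref{eq:lasso_q}).
\finproof

\subsection{Proof of Theorem \ref{th:slope}}

Define $r$ and $M$ as above, with $\kappa'$ in place of $\kappa$. From $\Lambda\geq\sqrt s\,\lambda_s$ and (\ref{eq:sumlog}),
\[
\gamma'r\leq\Lambda\leq\gamma'\sqrt{(s/n)\log(2ep/s)}\leq2\gamma'r .
\]
By (\ref{cond:slope}), we have $\gamma'^2>450$ and $\rho\leq1/16$, so Lemma \ref{lem:main} applies. Moreover $\rho\leq2\gamma'M$ and (\ref{eq:M}) still holds, so $R\leq10\gamma'M$. Hence $u:=\hat\beta^{SQS}-\beta^*$ satisfies
\[
\|\Xb u\|_n\leq80\gamma'\sigma M,\qquad
|u|_*\leq2200\gamma'^2\sigma M^2,\qquad
|u|_2\leq800\gamma'\sigma M^2/r .
\]
These are (\ref{eq:slope_pred}), (\ref{eq:slope_star}) and (\ref{eq:slope_2}).
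\finproof

\end{document}
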